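\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}

\title{On the integrality gap of the random matching problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum perfect matching of $n$ points with independent distances of density $1+O(w)$ at the origin, and the linear relaxations in which Edmonds' odd set constraints are imposed up to size $p$. We prove that $n$ times the integrality gap of the fractional problem converges in law to an infinitely divisible variable. Its L\'evy measure is given by the two Fredholm determinants found by Parisi and Rati\'eville in the replica computation of the finite size correction. For $1\ll p\le n^{1/2-\epsilon}$, $np$ times the gap left at level $p$ converges in law to $3/4$ times the square of a standard Gaussian. For $p\ge n^{1/2+\epsilon}$ the relaxation is exact with probability tending to one.
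\end{abstract}

\section{Introduction}

Take an even number $n$ of points and independent identically distributed distances $w_e\ge0$, with a density $1+O(w)$ as $w\to0^+$. This includes the flat and the exponential case. We compare two problems on the same sample.

\begin{itemize}
\item[(a)] The matching problem, whose value $M$ is the minimal length of a perfect matching.
\item[(b)] Its relaxation of odd level $p$, whose value $L_p$ is the minimum of $\sum w_ex_e$ over the $x\ge0$ which have total weight $1$ at each vertex, and weight at least $1$ on the edges leaving each odd set of at most $p$ vertices.
\end{itemize}

Level $1$ is the fractional matching problem, and $L_1\le L_3\le\dots\le L_{n-1}=M$ by Edmonds' theorem \cite{edmonds}.

The replica method predicts that the $1/n$ correction to the mean of $M$ contains a series $\sum_{p\ \rm odd}2I_p/p$ \cite{mp,pr}. Parisi and Rati\'eville \cite{pr} obtained it by expanding two Fredholm determinants. Later works attributed its terms to odd cycles, on the basis of cavity computations and simulations \cite{lmps,pps}, and argued that these cycles are cut off at length $\sqrt n$ \cite{lps}. On the rigorous side, W\"astlund's bound on $\E M$ \cite{w08} and his exact formula for the fractional problem with loops \cite{w10} give $\E(M-L_1)=O(\log n/n)$ in the exponential case. Frieze and Sorkin \cite{fs} bounded the analogous gap between the asymmetric traveling salesman and assignment problems.

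Our purpose is to find the law of the gap, and the way it closes when $p$ increases. Let $F(y)=1/(1+e^y)$, and let $\HH_t$ be the operator of kernel $\one(y+y'\ge2t)$ on $L^2(F\,dy)$. It is the operator $H_{t/2}$ of \cite{pr} in other variables. For odd $p$ set, with $y_{p+1}=y_1$,
\[
\Lambda_p(t)=\frac1p\int\prod_{i=1}^pF(y_i)\,\one(y_i+y_{i+1}\ge2t)\,dy_i .
\]
Let $\Delta_p$ be the sum of the points of a Poisson process on $(0,\infty)$ which has on average $\Lambda_p(t)$ points above $t$. The $\Delta_p$ are taken independent.

\begin{theorem}\label{t1}
For distances as above, and jointly in law as $n\to\infty$,
\[
n(L_p-L_{p-2})\to\Delta_p\quad(p=3,5,\dots),\qquad n(M-L_1)\to\Delta=\Delta_3+\Delta_5+\cdots .
\]
\end{theorem}

For $\lambda>0$ the limit satisfies
\[
\E e^{-\lambda\Delta}=\exp\left(-\lambda\int_0^\infty e^{-\lambda t}\left[\frac12\log\frac{\det(I+\HH_t)}{\det(I-\HH_t)}-\log(1+e^{-t})\right]dt\right),
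\]
and $\E\Delta_p=2I_p/p$. So the determinants of \cite{pr} encode a whole distribution, and the term $p\ge3$ of the series belongs to the constraints of size $p$.

\begin{theorem}\label{t2}
For distances as above, fix $\epsilon>0$ and let $p=p(n)$ be odd.
\begin{itemize}
\item[(i)] If $p\to\infty$ and $p\le n^{1/2-\epsilon}$, then $np\,(M-L_p)$ converges in law to $\frac34\mathcal N^2$, where $\mathcal N$ is a standard Gaussian.
\item[(ii)] If $p\ge n^{1/2+\epsilon}$, then $\PP(L_p=M)\to1$.
\end{itemize}
\end{theorem}

Thus the first exact level is $n^{1/2+o(1)}$.

In section \ref{frac} we derive an exact formula for the fractional problem with external vertices, and use it to treat the levels below $n^{1/2-\epsilon}$. In section \ref{int} we build an optimal dual of the matching problem in which larger sets have little weight. The theorems follow in section \ref{end}, and the longer computations are in the appendices. Throughout we integrate over dual potentials instead of lengths, as Mordant \cite{mordant} does for the assignment problem.

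\section{Fractional case}\label{frac}

Until section \ref{end} we work in the exponential case and multiply all lengths by $n$. Each pair carries a Poisson process of edges of intensity $dw/n$; only the shortest matters. We add loops of intensity $dw/2n$, counted twice in the degree. They are excluded by the constraints of size one. We call $L_0$ the value without any odd set constraint. Its optimum consists of disjoint edges with $x=1$ and odd cycles, loops included, with $x=1/2$.

Weak duality reads as follows. If $s_B\ge0$ are attached to odd sets of size at most $p$ and
\begin{equation}\label{dual}
y_i+y_j+\sum_{B:\ e\text{ leaves }B}s_B\le w_e\qquad\text{for all }e=ij,
\end{equation}
then $L_p\ge\sum y_i+\sum s_B$. We call the $y_i$ potentials.

We fix $\epsilon<1/20$ and put
\[
P=n^{1/2-\epsilon},\qquad Q=n^{1/2+\epsilon},\qquad \eta=n^{-1/2+\epsilon/2},\qquad\psi(y)=F(-y).
\]
The abbreviation w.h.p.\ means with probability tending to one. The next lemma is proved in appendix \ref{expansion}.

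\begin{lemma}\label{exp}
With probability $1-O(n^{-10})$ the following holds for some $D=O(\log^{5/2}n)$. The edges shorter than $D$ form a connected graph. Every optimal dual of $L_0$ has $|y_i|\le D$. After deleting at most three vertices, every matching which misses at least two vertices can be augmented at cost at most $D$.
\end{lemma}

\subsection{An exact formula}

A \emph{state} $A$ is a family of potentials $y_a$ carried by $|A|$ of the vertices. The other $N=n-|A|$ vertices are \emph{inner}. An edge of length $w$ from $a\in A$ to an inner vertex $k$ gives $k$ an \emph{exit}: it may pay $w-y_a$ instead of being covered. Any number of exits may go to the same $a$. The graph is \emph{valid} for $A$ if the optimum on the inner vertices uses no exit. Equivalently, some optimal dual of the inner graph is compatible with the $y_a$. Put
\begin{equation}\label{Z}
S(A)=\frac1{2n}\sum_{a,b\in A}(y_a+y_b)_+,\qquad Z(A)=\frac{n!}{N!\,n^{|A|}}\,e^{-S(A)}\,\PP(\text{valid}).
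\end{equation}
The factor $e^{-S(A)}$ is the probability that no edge or loop inside $A$ has $w<y_a+y_b$.

For a partial matching $\mu$ of the inner vertices let $\delta_\mu=\prod_{ij\in\mu}\delta(y_i+y_j)/n$. Let $\Theta^\mu$ be the matrix $\one(y_i+y_j\ge0)/n$, indexed by the inner vertices outside $\mu$.

\begin{prop}\label{exact}
For every $n$ and every state,
\[
e^{-S(A)}\,\PP(\text{valid})=\int_{\mathbb R^N}e^{-S(A\cup y)}\sum_\mu\delta_\mu\det\Theta^\mu\,dy .
\]
\end{prop}

\begin{proof}
Call $R_N(A)$ the left side. The exits at a vertex form a Poisson process of intensity $\alpha(y)=\#\{a:y_a+y\ge0\}/n$. In the optimum each vertex either exits or is fully covered. A set $U$ exits, with cheapest costs $y_U$, exactly when no edge inside $U$ has $w<y_i+y_j$ and the rest is valid for $A\cup y_U$. Hence
\[
e^{-S(A)}=\sum_U\int\prod_{k\in U}\alpha(y_k)\,R_{N-|U|}(A\cup y_U)\,dy_U .
\]
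This determines $R_N$ by induction on $N$. The claimed expression satisfies the same relation, by the identity (\ref{J}) of appendix \ref{identity}.
\end{proof}

Write $F(A)=\prod_aF(y_a)$ and $\chi(A)=n^{-1/2}\big(1+|A|+\sum_a(y_a)_+\big)$. In appendices \ref{asympt} and \ref{paths} we deduce the following.

\begin{lemma}\label{prod}
There are $c_0,C>0$ such that, for $|A|\le c_0\sqrt n$,
\begin{equation}\label{ZF}
|Z(A)/F(A)-1|\le e^{C\chi(A)}-1,
\end{equation}
and, for $|A|\le c_0\sqrt n/2$,
\begin{equation}\label{path}
\sum_{\ell\ge0\ \rm even}\ \int_{u_i+u_{i+1}\ge0}Z(A\cup u)\,du_1\cdots du_\ell\le C\sqrt n\,F(A)\,e^{C\chi(A)} .
\end{equation}
\end{lemma}

By rescaling, these bounds persist if the number of vertices differs from $n$ by $O(\log^2n)$.

We also need some facts on $\HH_0$. It has the positive eigenfunction $\psi$, with eigenvalue $1$ and $\int F\psi^2=1/2$. Its squared Hilbert--Schmidt norm is $\pi^2/6<2$, so all other eigenvalues are smaller than $0.81$ in modulus. Replacing $F$ by $Fe^{\kappa(1+y_+)}$ changes it by $O(\kappa)$ in that norm. Finally $\HH_t$ is equivalent to $\HH_0$ with weight $F(y+t)$. Its top eigenvalue is therefore
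\begin{equation}\label{top}
1-2t\int F\psi^3+O(t^2)=1-\tfrac23t+O(t^2).
\end{equation}

\subsection{The odd cycles}

Let $G$ have $n+O(\log^2n)$ vertices. An odd cycle $K$ of the optimum of $L_0(G)$ is \emph{short} if $|K|\le P$. Its potentials are the same in all optimal duals. A \emph{probe} is an extra vertex with its own Poisson edges; we treat it as a one point set $K$ with $y=0$.

Give offsets $s_K\ge0$ to the short cycles and $s_K\in\mathbb R$ to the probes. They are \emph{feasible} if (\ref{dual}) holds for some optimal dual $y$ of $L_0(G)$, loops at probes being ignored. Let $t_K$ be the largest feasible offset of $K$ when the other cycles have offset $0$ and the other probes are absent. Put
\[
X_p=\sum_{|K|\le p}t_K\qquad(p\le P),
\]
where the sum runs over cycles.

We count the ordered $r$-tuples of short cycles of lengths $\ell_i$ for which given offsets $s_i$ are feasible. Let $A$ consist of their potentials raised by the offsets. The rest of the graph must be valid for $A$, and the other edges inside $A$ must satisfy (\ref{dual}). The latter event has probability between $e^{-S(A)}$ and $1$, and $S(A)\le\chi(A)$. A cycle has symmetry factor $1/2\ell$, and the Jacobian from its potentials to its lengths is $2$. By (\ref{ZF}), for fixed $r$, the mean number of tuples is
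\begin{equation}\label{count}
\prod_i\Lambda_{\ell_i}(s_i)+O\Big(\frac{\sum\ell_i}{\sqrt n}\prod_i\frac{e^{-\ell_is_i/6}}{\ell_i}\Big).
\end{equation}
For the error term we use the weight $Fe^{\kappa(1+y_+)}$, with $\kappa$ a small multiple of $1/\sum\ell_i$. At least half the potentials of a cycle are nonnegative, and raising one of these by $s$ multiplies its weight by at most $e^{-s/3}$.

Let $H$ be $G$ without its short cycles, and put
\[
h_j=L_0(H)-L_0(H-j),\qquad \Phi(y)=\frac1n\sum_{j\in H}(y+h_j)_+ .
\]

\begin{lemma}\label{good}
Take at most $\log^4n$ probes. For some $c>0$, with probability $1-O(n^{-c})$:
\begin{itemize}
\item[(a)] every short cycle has $t_K>2\eta$, and the offsets $t_K-\eta$ of all short cycles and probes are jointly feasible;
\item[(b)] $t_K=\min_{i\in K,j\in H}(w_{ij}-y_i-h_j)$ for all short cycles and probes;
\item[(c)] $e^{-\Phi(y)}\ge F(y)-n^{-c}$ and $\Phi'(y)\le\psi(y)+n^{-c}$ for all $y$;
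\item[(d)] adding any one probe to $G$ leaves the set of short cycles unchanged, and changes their $t_K$ by at most $\eta$ in total.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{count}) the mean number of short cycles with $t_K\le2\eta$ is $O(P\eta)$.

An optimal dual has one free variable per matched edge, and each inequality involves two variables with coefficients $\pm1$. Eliminating them leaves constraints $s_K\le c_K$ and $s_K+s_{K'}\le c_{KK'}$. The latter come from alternating walks between $K$ and $K'$. A walk which crosses a matched edge in both directions gives the mean of two constraints of the first type, so only paths matter.

Let $d_{KK'}=(t_K+t_{K'}-c_{KK'})_+$. It is the length of an interval of values of $s_K$ for which $(s_K,c_{KK'}-s_K)$ is feasible and such a path is tight. The potentials $u$ on the path are then determined, and the rest of the graph is valid for $A\cup u$. Given $s_K$, the map from $(u,s_{K'})$ to the lengths on the path is unimodular. There are $|K||K'|$ choices for its ends. So (\ref{path}) gives
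\[
\E\sum_{K\ne K'}d_{KK'}\le\frac{C\sqrt n}{n}\Big(\sum_{\ell\le P}\int_0^\infty e^{-\ell s/6}ds+D\log^4n\Big)^2\le n^{-1/2}\log^Cn .
\]
The second term in the bracket comes from the probes, whose offsets are at least $-O(D)$ on a tight path, by lemma \ref{exp}. Here and below we discard the exceptional event of that lemma. If all $d_{KK'}\le\eta$, the offsets $t_K-\eta$ are feasible.

(b) By (a), the constraint which fixes $t_K$ does not involve another short cycle. It therefore involves one or two edges from $K$ to $H$. Two edges mean a tight path from $K$ to itself. By (\ref{path}) this happens to some short cycle with probability at most $Cn^{-1/2}\sum_{\ell\le P}\ell\int e^{-\ell s/6}ds=O(P/\sqrt n)$, and to a given probe with probability $O(D/\sqrt n)$. A single exit at $j$ is used exactly when it costs less than $h_j$.

(c) Given $G$, the minimum in (b) for a probe exceeds $y$ with probability $e^{-\Phi(y)}$. Use (a), (b) and (\ref{ZF}) with one probe and with two. This gives $\E(e^{-\Phi(y)}-F(y))^2=O(n^{-c})$ for each $y$. Monotonicity makes the estimate uniform in $y$, and convexity transfers it to $\Phi'\le1$, with a smaller $c$.

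(d) The value $L_0$ is linear in the demand at the probe $k$ between $0$ and $1$, since an exit is taken fully or not at all. So giving $k$ its largest feasible potential yields an optimal dual of $G+k$. Hence $t_K(G+k)\ge t_K(G)-d_{Kk}$, where $t_K=0$ for a cycle outside the optimum. By (\ref{count}) the means of $X_P$ in the two graphs differ by $O(\log n/\sqrt n)$. It follows that
\[
\E\sum_K|t_K(G+k)-t_K(G)|\le n^{-1/2}\log^Cn .
\]
By (a), a cycle which appears or disappears contributes more than $2\eta$ to this sum.
\end{proof}

\begin{lemma}\label{poisson}
The variables $X_1$, $X_p-X_{p-2}$ and $X_P$ converge jointly in law to $\Delta_1$, $\Delta_p$ and $\Delta_1+\Delta$. If $p\to\infty$ and $p/P\to0$, then $p(X_P-X_p)\to\frac34\mathcal N^2$ in law.
\end{lemma}

\begin{proof}
Feasibility of the $s_i$ implies $t_{K_i}\ge s_i$. On the event (a), the latter implies feasibility of the $(s_i-\eta)_+$. The case $s_i=0$ of (\ref{count}) bounds all moments of the counts, so the failure of (a) is negligible. Thus (\ref{count}) gives the limiting factorial moments of the points $(|K|,t_K)$, and they are Poisson. The tails are controlled by $\E(X_P-X_p)=O(1/p)$.

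The same argument applies to the points $(|K|/p,\,pt_K)$, since $p\eta\to0$. By (\ref{top}) the first coordinate has limiting intensity $dx/2x$, and the second is exponential with rate $2x/3$. The Laplace transform of the sum over $x>1$ is
\[
\exp\Big(-\int_1^\infty\frac{dx}{2x}\,\frac{\lambda}{\lambda+2x/3}\Big)=\Big(1+\frac32\lambda\Big)^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Repairing the cycles}

By (a) and (\ref{dual}), w.h.p.
\begin{equation}\label{lower}
L_p-L_0\ge X_p-o(1/P)\qquad\text{for all }p\le P .
\end{equation}
For the converse we would have to repair all the cycles at once, along paths which may collide. We avoid this by modifying the graph so that the cycles are already repaired, without changing its law by much.

\begin{prop}\label{switch}
Let $p\le P$ be odd. One can couple two copies $G,\tilde G$ of the graph on $n$ vertices so that w.h.p., for $p'=0$ and all odd $p'\le P$,
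\[
L_{p'}(\tilde G)-L_p(\tilde G)\ge X_{p'}(G)-X_p(G)-o(1/P).
\]
Moreover, w.h.p.\ $L_p(\tilde G)$ has an optimal dual in which the left side of (\ref{dual}) is at most $O(D)$.
\end{prop}

\begin{proof}
Let $r$ be the number of cycles of length at most $p$ in the optimum of $L_0(G)$. W.h.p.\ there are at most $\log^2n$ short cycles. By (d), deleting up to $\log^2n$ of the last vertices w.h.p.\ does not change $r$, and changes the $X_{p'}$ by $o(1/P)$. We may therefore start from a graph $G$ distributed according to
\[
\sum_{r\le\log^2n}\PP_{n-r}(\,\cdot\,;\ \text{there are $r$ such cycles}),
\]
where $\PP_{m}$ is the law with $m$ vertices. This measure has mass $1+o(1)$.

\emph{Construction.} For each of the $r$ cycles $K$, delete the edge which attains the minimum in (b). Call the result $G^-$. Then, for each $K$, draw a probe $k$ and a uniform $i\in K$ repeatedly until
\[
w=y_i+t_K-2\eta+u_k\ge0,\qquad\text{where }u_k=\min_{j\in H}(w_{kj}-h_j).
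\]
Keep this probe, and add an edge $ik$ of length $w$. By (c) each trial succeeds with probability at least $1/5$, so $\log^4n$ probes suffice. After a random relabeling we have a graph $\tilde G$ on $n$ vertices.

\emph{Its optimum.} Match each $k$ to its $i$, match $K-i$ along the cycle, and keep the rest of the optimum of $L_0(G)$. This is feasible at level $p$. Give the probes the potentials $u_k-\eta$ and the $r$ cycles the offsets $t_K-\eta$. By (a) and (b) this extends to a solution of (\ref{dual}) in which the new edges are tight. The primal and dual values agree, so both equal $L_p(\tilde G)$. Giving the offsets $t_K-\eta$ to the cycles of length at most $p'$ instead yields the stated inequality.

\emph{The $r$ cycles are determined by $\tilde G$.} Open one of them, $K$, by putting $x=1/2$ on it and solving $H+k$ optimally. This lowers the cost by at least $t_K-2\eta>0$. By (d) it creates no other short cycle, so the only violated constraints of size at most $p$ are those of sets containing $K$. Suppose $\tilde G$ also arises from a second family of cycles. The dual of that family must exclude the opened solution, so one of its members contains $K$. By symmetry and disjointness the two families coincide. The probes and the new edges are then read from the unique optimum of $L_p(\tilde G)$.

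\emph{Its law.} Restrict to the events of lemma \ref{good}. By Mecke's formula for Poisson processes, the law of $(G^-,(t_K))$ is at most
\[
\PP_{n-r}(dG^-)\prod_K\sum_{i\in K}\Phi'(y_i+t_K)\,dt_K .
\]
The vertex $i$ and the edges of the accepted probe are distributed as counting measure times the Poisson law, divided by $\sum_{i\in K}e^{-\Phi(2\eta-y_i-t_K)}$. By (c), and since half the $y_i$ are nonnegative, the ratio of these two sums is at most $1+O(n^{-c})$. What remains is $\PP_{n-r}(dG^-)$ times, for each $K$, the measure $\sum_idw$ and a Poisson vertex. Up to a factor $1+o(1)$, this is the intensity of such marked configurations under $\PP_n$: the $n$ labels of a probe cancel the factor $1/n$ of its edge. The marks are determined by $\tilde G$. So the law of $\tilde G$ on an event of probability $1-o(1)$ is at most $(1+o(1))\PP_n$, and the two are $o(1)$ apart in total variation.
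\end{proof}

\section{Integer case}\label{int}

The aim of this section is the following.

\begin{prop}\label{large}
W.h.p.\ $L_p=M$ for all $p\ge Q$, and $M-L_P\le n^{-1/2+7\epsilon}$.
\end{prop}

Here $L_P$ has the constraints of all odd sizes up to $P$. In this section we take $n$ odd; deleting a uniform vertex will give a sample of our problem. We write $\lesssim$ for inequalities up to a factor $n^{o(1)}$, and put $\omega=\log^3n$.

\subsection{Blossoms and chains}

States now have potentials in $[-\omega,\omega]$ and an even number of inner vertices. Each inner vertex has one more exit, of cost $\omega$, called the \emph{wall}. The inner problem is now the integer one, and validity means that its optimum uses no exit. We keep the definition (\ref{Z}), and write $\PP_A$ for the law conditioned on validity.

Let $h_k$ be the optimal cost minus the optimal cost without $k$. In a valid graph $|h_k|\le\omega$. Put
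\[
f_A(y)=\frac1n\#\{a\in A:y_a\ge-y\}+\frac1n\E_A\#\{k\text{ inner}:h_k\ge-y\}.
\]
Raising $y_a$ creates exits of cost $-y_a$, and such an exit at $k$ destroys validity when $-y_a<h_k$. Hence
\begin{equation}\label{grad}
\frac{\partial\log Z(A)}{\partial y_a}=-f_A(y_a)\in[-1,0],\qquad f_A(\omega)=1 .
\end{equation}

The \emph{age} of an edge $e=ij$ is $y_i+y_j-w_e$. A \emph{blossom} is either a single vertex, called \emph{bare}, or an odd number of disjoint blossoms joined in a cycle by edges of a common positive age, smaller than all ages inside them. We allow cycles of length one, which add an edge or a loop inside one blossom. A \emph{chain} is a nonempty even sequence of disjoint blossoms, its \emph{units}. Each unit has a first and a last vertex, possibly equal, and each last vertex is joined to the next first vertex by an edge of age $0$. We call $y_c$ and $y_d$ the potentials at the two ends of the chain.

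We integrate over these objects with Lebesgue measure on the potentials and on the ages of the cycles, subject to $w_e\ge0$. Each cycle has a factor $1/n$, or $1/2n$ for a loop. We sum over labeled structures and divide by the number of labelings. Let $\rho_y(dB)$ be the resulting measure on blossoms with a marked root of potential $y$. Let $\Gamma_A(dE)$ be the measure on chains multiplied by $Z(A\cup E)/Z(A)$. For $A'\subset A$ define
\begin{gather*}
\gamma_A(y,y')=\frac1n\Big[\one(y+y'\ge0)+\Gamma_A(y_c\ge-y,\ y_d\ge-y')\Big],\\
\gamma_A(y,*)=\int\one(y_c\ge-y)\,\delta(y_d-\omega)\,\Gamma_A(dE),\qquad
f_A^{A'}(y)=\sum_{a\in A'}\gamma_A(y,y_a)+\gamma_A(y,*).
\end{gather*}

\begin{lemma}\label{cert}
\begin{itemize}
\item[(a)] In a valid graph, each inner vertex $k$ almost surely starts a unique chain $E$ with the following properties. It ends with an exit of cost $y_d$. No other edge from $E$ to $A\cup E$ has positive age. The rest is valid for $A\cup E$. For this chain $y_c=h_k$, the rest has conditional law $\PP_{A\cup E}$, and
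\begin{equation}\label{sum}
f_A=f_A^A .
\end{equation}
\item[(b)] In the whole graph, give $v$ an exit of cost $t$ and the other vertices the wall. On the event that only $v$ exits, its component in the graph $\{w_{ij}<h_i+h_j\}$, with potentials $h$, is a blossom of law $\rho_t(dB)Z(B)$. The rest has conditional law $\PP_B$.
\end{itemize}
\end{lemma}

This is a consequence of Edmonds' duality; see appendix \ref{certificates}. It leads to two processes.

\emph{Exploration.} Choose a uniform inner vertex, add its chain to the state, and repeat until no inner vertex is left. This resembles Wilson's algorithm for spanning trees \cite{wilson}. It ends with an optimal dual of the inner graph. In particular the final potentials satisfy $y_k\ge h_k$.

\emph{Growth.} Lowering the potentials of a blossom by $\tau$ lowers its ages by $2\tau$. A rooted blossom therefore has a history. It starts as a bare root at potential $-\omega$, and all its potentials rise at unit speed. At certain times an \emph{ear}, which is a chain or a single edge, is attached to an ordered pair of its vertices. The measure $\rho$ gives this the intensity $dt/n$; the two orientations compensate for the speed $2$ of the age. By (\ref{grad}) and (\ref{sum}),
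\[
\rho_t(dB)\,Z(A\cup B)/Z(A\cup\{-\omega\})
\]
is then the law at time $t$ of a killed Markov process. Ears arrive at rate $\sum_{i,j\in B}\gamma_{A\cup B}(y_i,y_j)$. Killing occurs at rate $\sum_{i\in B}f^A_{A\cup B}(y_i)$, and also when a potential reaches $\omega$.

\subsection{Bounds for large states}

Call a state \emph{large} if $|A|\ge n^{1/4}$ and at least a third of its potentials are nonnegative. A chain, or a blossom without its root, has a perfect matching by edges with $y_i+y_j\ge0$. Adding one to a large state therefore keeps it large. Put
\[
T(A)=\frac1{n\log\log n}\sum_a(y_a)_+ .
\]
The next lemma is proved in appendix \ref{tameproof}.

\begin{lemma}\label{tame}
For each $T_0$ there is $T_1$ such that the exploration from a large state with $T\le T_0$ ends with $T\le T_1$, except with probability $e^{-n^{1/5}}$.
\end{lemma}

Let $A$ be large with $T(A)$ bounded. The lemma gives $f_A(y)\le C\log\log n/|y|$ for $y<0$. By (\ref{grad}), raising one negative potential to $1$ changes $Z$ by a factor $n^{o(1)}$. The lemma also shows that chains with $T(A\cup E)>T_1$ have negligible weight. Indeed, at a cost $e^{O(\omega)}$ we can raise $y_d$ to $[0,1]$, which makes such a chain a possible first step of the exploration. Now, when all other coordinates are fixed, a potential ranges over an interval ending at $\omega$. We conclude:

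\medskip
\noindent(H) \emph{In such a state, imposing $y_c\ge0$ or $y_d\ge0$ on a class of chains costs a factor $n^{o(1)}$ and an additive error $n^{-10}$, provided the class is preserved by raising that potential. The same holds for $y_c$ in $\gamma_A(\cdot,*)$.}
\medskip

A \emph{prefix} of a chain is a chain formed by its first units.

\begin{lemma}\label{bounds}
Let $A$ be large, and let $|\Gamma_A|$ be the mass of $\Gamma_A$.
\begin{itemize}
\item[(i)] $1+|\Gamma_A|\lesssim n/|A|$.
\item[(ii)] $f_A^{A'}(0)\gtrsim|A'|/|A|$ for every large $A'\subset A$.
\item[(iii)] Let $\phi\ge0$, and let $E$ range on the right over the prefixes of the chain of a uniform inner vertex. Then
\[
\int\frac{|A|\,\phi(|E|)}{|A|+|E|}\,\Gamma_A(dE)\lesssim\frac Nn\,\E_A\sum_E\phi(|E|)+\sup\phi .
\]
In particular $\Gamma_A(|E|\le\ell)\lesssim\ell$ for $1\le\ell\le|A|$.
\end{itemize}
\end{lemma}

\begin{proof}
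From $f_A^A(\omega)=1$ we get $\Gamma_A(y_d\ge0)\le3n/|A|$.

Suppose $|A|\le n/\omega$. Then $T(A)\le1$, and (H) gives (i). It also gives (ii), through
\[
1\le|A|\gamma_A(\omega,\omega)+\gamma_A(\omega,*)\lesssim|A|\gamma_A(0,0)+\gamma_A(0,*)\le3\frac{|A|}{|A'|}f_A^{A'}(0).
\]

Suppose $|A|>n/\omega$. The first term of $\gamma_A$ gives (ii). For (i), call a unit bad if it is a single negative vertex. In any other unit at least half the choices of an end vertex are nonnegative. So chains whose first or last unit is not bad have weight $O(n/|A|)$. Two bad units are never adjacent. If both end units are bad, cut the chain before the first unit in odd position which is not bad. This gives two chains of the previous kind, so $|\Gamma_A|=O(\omega^2)$.

For (iii), the weight of the chains with prefix $E$ which end at $A$ or later at the wall is $\Gamma_A(dE)f^A_{A\cup E}(y_d)$. Apply (H) and (ii) if $|A|\le n/\omega$, and (i) otherwise.
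\end{proof}

Let $\Gamma_j$ be the weight of the chains with $2j$ units. By (i), applied after the $j$th pair, $\sum_{i\ge j}\Gamma_i\lesssim\Gamma_j\,n/|A|$. So the number of units has a geometric tail on a scale $\lesssim n/|A|$.

We now bound the blossoms inside chains. We use three functions which vanish on bare vertices.
\begin{itemize}
\item $g_0=1$ on all other blossoms.
\item $g_1$ is the indicator that $B$ has more than $\sqrt n$ vertices, or more than one cycle of length at least $3$.
\item $g_2$ is the age of the only cycle of length at least $3$ if $g_1=0$ and $|B|>P$, and is zero otherwise.
\end{itemize}
Put $\bar g_0=1$, $\bar g_1=n^{-2\epsilon}$ and $\bar g_2=1/P$. Write $B'$ for $B$ without its root, and $U_1,U_2$ for the first two units of a chain.

\begin{lemma}\label{bloss}
If $A$ is large and $|A|\ge Q$, then for each of these functions and all $y\le\omega$,
\begin{align}
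\int g(B)\min(|B|,|A|)\,\frac{Z(A\cup B')}{Z(A)}\,\rho_y(dB)&\lesssim\frac{\bar g}{|A|},\label{b1}\\
\int\big[g(U_1)+g(U_2)\big]\,\Gamma_A(dE)&\lesssim\frac{n\bar g}{|A|^2}.\label{b2}
\end{align}
\end{lemma}

\begin{proof}
Loops at the root have weight $O(\omega/n)$, so we may start the growth at the first chain attached to the root. By (i), such chains have weight $|\Gamma_A|/n\lesssim1/|A|$ per unit time. Afterwards $Z(A\cup B')$ decays at the rate of ears on $B'$ plus the rate
\[
\sum_{i\in B'}f^A_{A\cup B'}(y_i)\gtrsim\min(|B|,|A|),
\]
where we used (ii). For an upper bound, let later ears attach to the root as if its potential were $\omega$. By (i), the rate of these ears is less than half the displayed one. So the weight is dominated by a time homogeneous Markov process, killed at rate $\gtrsim\min(|B|,|A|)$. The left side of (\ref{b1}) is then $\lesssim\frac1n\int\Gamma_A(dE)\,\E[g\text{ at killing}]$. This proves (\ref{b1}) for $g_0$ and $g_2$.

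Next, (\ref{b1}) for $g$ and for $g_0$ implies (\ref{b2}). Root the two units at the ends of the edge which joins them. This pair of roots has weight $\lesssim1$, by (iii). Add the unit $B_0$ which does not carry $g$, and then the unit $B$ which does. Their outer ends can be chosen in $|B_0||B|$ ways. By (i) the remaining units have weight $\lesssim n/(|A|+|B_0|+|B|)$. Integrating over $B$ gives $\lesssim n\bar g|B_0|/(|A|+|B_0|)^2$, and integrating over $B_0$ gives (\ref{b2}).

It remains to prove (\ref{b1}) for $g_1$. By (i) and (\ref{b2}) for $g_0$, first chains with a non bare unit have weight $\lesssim(n/|A|)(n/|A|^2)$. The others have size $\lesssim n/|A|$, up to a negligible weight. For them a further ear arrives at rate $\lesssim|B|^2/|A|$, and killing at rate $\gtrsim|B|$. The ear comes first with probability $\lesssim n/|A|^2\le n^{-2\epsilon}$.
\end{proof}

Consider the exploration from a state as in the lemma. We claim that
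\begin{equation}\label{total}
\E_A\sum_Ug(U)\lesssim\bar g,
\end{equation}
where $U$ runs over the units of all explored chains which do not end at the wall. In a step from the current state $A$, apply (\ref{b2}) after each prefix, including the empty one, and then (iii). The contribution of the step is
\[
\lesssim\bar g\,\frac nN\Big(\frac1{|A|}+\int\frac{|A|\,\Gamma_A(dE)}{(|A|+|E|)^2}\Big)
\lesssim\bar g\Big(\frac n{N|A|}+\E_A\sum_E\frac1{|A|+|E|}\Big).
\]
Over the whole exploration the last bracket sums to $O(\log n)$, since no size occurs twice.

\subsection{The first large blossom}

These bounds need a large state to start from. We find one in the graph itself.

Work on the event of lemma \ref{exp}. Let $M_j$ be the optimal length of a perfect matching of $G-j$. The $M_j$, and the optimal lengths with three vertices deleted, all differ by $O(D)$. In lemma \ref{cert}(b) with $|t|\le\omega/2$, it follows that only $v$ exits and that $h_j=t+M_v-M_j$. So the blossoms of all vertices are the components of one increasing family of graphs $\{w_{ij}+M_i+M_j<\theta\}$, as in \cite{cgs}. The blossom of $v$ is bare at $t=-\omega/2$, and contains every vertex at $t=\omega/2$.

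Call a component a \emph{seed}, at the moment of its formation, if it has at least $Q$ vertices and all its earlier parts have fewer. Seeds exist, they are disjoint, and each is a large state whose last cycle has age $0$. By lemma \ref{cert}(b), in a sum over seeds $A$ the rest of the graph has law $\PP_A$.

\emph{No chain explored from a seed ends at the wall.} Take $v$ in the seed with $y_v\ge0$. The final potentials are an optimal dual for the problem where $v$ exits at cost $y_v$. Let $i$ lie in a unit, and let $k$ be the vertex to which this unit is matched. Duality gives $M_k\ge M_v+y_v-y_k$. The optimal length without $v,i,k$ is $M_v-y_i-y_k$. Hence $y_i\le O(D)<\omega$.

\emph{The mean number of seeds is $O(1)$.} If a seed $A$ is not the earliest, at least $Q$ inner vertices have an edge with $w_{jk}<h_j+h_k$. The first unit of their chains is not bare. By (\ref{b2}), the mean number of such chains ending at $A$ is $\lesssim n/|A|$. So this has $\PP_A$-probability $\lesssim n/Q^2=o(1)$, while only one seed is the earliest.

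\emph{W.h.p.\ all seeds have size $O(Q)$.} Mark a vertex in a seed of size above $(C_1+3)Q$. The seed consists of the previous blossom $B$ of this vertex and an ear. Split the ear into $E_1$ and $E_2$, where $E_1$ is the shortest prefix with $|B\cup E_1|\ge Q$. Then $|B\cup E_1|\le3Q$, and $E_2$ has size at least $C_1Q$ and units smaller than $Q$.

Stretches of $Q$ bare units have negligible weight. So $E_2$ has at least $j=\lfloor C_1/4\rfloor$ pairs containing a non bare unit. By (i) and (\ref{b1}), its weight in the state $B\cup E_1$ is $\lesssim(n/Q)^{j+1}Q^{-j}$. This is at most $n^{-10}$ if $C_1=C_1(\epsilon)$ is large. Finally, raising two potentials closes $B\cup E_1$ into a marked seed, at a cost $n^{o(1)}$. There are at most $n$ marked seeds, and the claim follows.

\emph{Sets of more than $P$ vertices inside a seed are short lived.} Follow the growth from a given vertex while $P\le|B|\le Q$. By (ii), ears or killing occur at total rate $\gtrsim|B|$. By (iii), ears of size at most $\ell=n^{1/2-2\epsilon}$ have rate $\lesssim|B|^2\ell/n\le n^{-\epsilon}|B|$. After $Q/\ell$ larger ears the size exceeds $Q$. Hence, w.h.p.\ for all vertices, this period lasts $\lesssim n^{3\epsilon}/P$. A seed contains $O(Q/P)$ minimal components of more than $P$ vertices. So the total lifetime of its components of more than $P$ vertices is $\lesssim n^{-1/2+6\epsilon}$.

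\begin{proof}[Proof of proposition \ref{large}]
Take a seed and explore from it, beginning with a uniform vertex $a$. W.h.p.\ $a$ is inner and its first unit is bare. Exchange matched and unmatched edges along its chain, and match the seed internally except at the vertex where the chain arrives. This gives a perfect matching of $G-a$ which satisfies complementary slackness with the final potentials and blossoms.

Let $s_B$ be half the difference between the age at which the vertex set $B$ is formed and that of the next larger set, or half its age if $B$ is maximal. Replacing $y_i$ by $y_i-\sum_{B\ni i}s_B$, we obtain a solution of (\ref{dual}) of value $M(G-a)$.

The seed itself has $s_B=0$, and the sets inside it have fewer than $Q$ vertices. For them $s_B$ is the lifetime. By (\ref{total}) for $g_1$, w.h.p.\ all other sets have at most $\sqrt n$ vertices. Hence $L_p=M$ for $p\ge Q$. By the bound on lifetimes and (\ref{total}) for $g_2$, w.h.p.\ $\sum_{|B|>P}s_B\le n^{-1/2+7\epsilon}$. Setting these $s_B$ to zero gives the bound on $L_P$.
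\end{proof}

\section{Proof of the theorems}\label{end}

Let $p$ be fixed, or be the largest odd integer below $P$. Proposition \ref{switch} with $p'=0$ bounds $L_p-L_0$ from above, in law, by $X_p+o(1)$. Inequality (\ref{lower}) is the reverse bound on the same sample. As $X_p$ is tight, $L_p-L_0-X_p\to0$ in probability. Also $M-L_P\to0$, by proposition \ref{large}. Lemma \ref{poisson} now gives theorem \ref{t1}.

Let $p\to\infty$ with $p\le n^{1/2-8\epsilon}$. Proposition \ref{switch} at level $p$ bounds $L_P-L_p$ from below, in law, by $X_P-X_p-o(1/p)$. At level $P$ it gives the corresponding upper bound. Moreover $p(M-L_P)\to0$. Since $\epsilon$ is arbitrary, lemma \ref{poisson} gives theorem \ref{t2}(i). Part (ii) is contained in proposition \ref{large}.

Finally take any density $1+O(w)$, and return to unscaled lengths. Truncate them at $\tau=n^{-1}\log^4n$. For one edge, the squared Hellinger distance to the truncated exponential law is $O(\tau^3)$. Since $n^2\tau^3\to0$, the two truncated samples can be made equal w.h.p. In the optimal duals constructed above, the left side of (\ref{dual}) is smaller than $\tau$. These duals, and the corresponding primal solutions, therefore remain optimal in the other sample. \qed

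\section{Conclusion}

For distances of density $1+O(w)$, the difference between the matching problem and its relaxation is asymptotically a sum of independent contributions of odd cycles. Constraints of size $p$ remove the cycles of length $p$, and the process ends at $p=n^{1/2+o(1)}$. Our limits are in law; we have not proved convergence of moments. We have also left open the window $p\asymp\sqrt n$, where long cycles interact and the Poisson description should fail.

\bigskip
\begin{center}{\bf APPENDIX}\end{center}
\appendix

\section{Fractional case}

\subsection{The identity behind proposition \ref{exact}}\label{identity}

Let $\alpha\ge0$ be bounded, piecewise constant and zero near $-\infty$. Put $\mathcal S=S(y)+\sum_k\int_{-\infty}^{y_k}\alpha$ and $\mathsf M^\mu=\Theta^\mu+{\rm diag}\,\alpha(y_k)$. We show that
\begin{equation}\label{J}
\int e^{-\mathcal S}\sum_\mu\delta_\mu\det\mathsf M^\mu\,dy=1 .
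\end{equation}
All integrals converge, with no boundary terms. Indeed $S(y)\ge\frac1n\sum(y_k)_+$, and in each term a negative potential is controlled by a positive one or by the support of $\alpha$.

Vary $\alpha$ in the direction $g'$, with $g=0$ near $-\infty$. Let $C^\mu_{ij}$ be the cofactors of $\mathsf M^\mu$. The integrand varies by
\[
e^{-\mathcal S}\sum_\mu\delta_\mu\Big(\sum_{i\notin\mu}g'(y_i)C^\mu_{ii}-\sum_ig(y_i)\det\mathsf M^\mu\Big).
\]
We claim that this equals the divergence $\sum_\mu\delta_\mu\sum_{i,j\notin\mu}\partial_j\big[g(y_i)C^\mu_{ij}e^{-\mathcal S}\big]$.

The derivative of $g$ gives the first sum. Next,
\[
\partial_j\mathcal S=\sum_{l\notin\mu}\mathsf M^\mu_{lj}+\frac1n\sum_{l\in\mu}\one(y_l+y_j\ge0).
\]
So the derivative of $e^{-\mathcal S}$ gives $-g(y_i)\det\mathsf M^\mu$ for $i\notin\mu$, and the extra terms
\[
-\frac{g(y_i)}n\sum_{l\in\mu}\sum_{j\notin\mu}\one(y_l+y_j\ge0)\,C^\mu_{ij}.
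\]
Finally expand $C^\mu_{ij}$, for $j\ne i$, over the permutations with $i\mapsto j\mapsto l$. Only the entry $(j,l)$ contains $y_j$. Its derivative is $\delta(y_j+y_l)/n$, which adds the pair $jl$ to $\mu$. If $l=i$, the transposition has sign $-1$, and we get the missing terms $-g(y_i)\det\mathsf M^\mu$ with $i\in\mu$. If $l\ne i$, removing $j$ and $l$ from their cycle preserves the sign, and the result cancels the extra terms.

So the left side of (\ref{J}) does not depend on $\alpha$. Take $\alpha=\lambda\one_{[-2,-1]}$ and let $\lambda\to\infty$. Every term containing $\Theta$ or $\delta$ needs a nonnegative potential, and is $O(\lambda^Ne^{-\lambda})$. The remaining term is $(1-e^{-\lambda})^N\to1$.

\subsection{Proof of (\ref{ZF})}\label{asympt}

Write the potentials in $\mu$ as $\pm r_i$, with $r_1>\dots>r_j>0$. Write the other inner potentials as $u_1,\dots,u_l$, in order of decreasing modulus, so that $2j+l=N$. The entry $(i,i')$ of $n\Theta^\mu$ is $\one(u_{\min(i,i')}\ge0)$. Its determinant therefore vanishes unless the signs of the $u_i$ alternate, beginning with $+$. It then equals $(-1)^{\lfloor l/2\rfloor}$.

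We have $S(\pm r)=\frac1n\sum_ii(2j-i)(r_i-r_{i+1})$, with $r_{j+1}=0$. Under the weight $e^{-S(\pm r)}$ the spacings are independent exponentials, and for $j\ge1$ the total mass is $2n^j/(2j)!$. Proposition \ref{exact} becomes
\[
Z(A)=\sum_{l\equiv N\ (2)}(-1)^{\lfloor l/2\rfloor}\int W(A\cup u)\,du,\qquad
W(B)=\frac{2\,n!\,e^{-S(B)}}{(2j)!\,n^{|B|}}\ \E\prod_{b\in B}e^{-V(y_b)},
\]
where $u$ alternates as above, the factor $2$ is absent if $j=0$, and
\[
V(y)=\frac{2j}n\,y_++\frac1n\sum_i(r_i-|y|)_+ .
\]

Let $|B|\le2c_0\sqrt n$. Then $\E r_i=\frac n{2j}\log\frac{2j-i}i+O(1/i)$, and $r_i-\E r_i$ has subexponential norm $O(i^{-1/2})$. Hence
\[
\sup_y\Big|\frac1n\sum_i(r_i-|y|)_+-\log(1+e^{-|y|})\Big|
\]
has subexponential norm $O(n^{-1/2})$. Also $0\le S(B)\le\frac{|B|}n\sum(y_b)_+$. For small $c_0$ we get $|W(B)/2F(B)-1|\le e^{C\chi(B)}-1$.

For arbitrary $l$, the inner potentials can be paired with nonnegative sums, with at most one positive potential left over. This gives
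\[
S(A\cup u\cup\pm r)\ge S(\pm r)+\frac Nn\sum_a(y_a)_++\frac N{2n}\sum_i(u_i)_+ .
\]
So the $l$th term is at most $2^{|A|+1}e^{\chi(A)}F(A)\,C^l/l!$, and the terms with $l>c_0\sqrt n$ are negligible. The errors in the other terms are summable by the same factorial decay. Thus
\[
Z(A)/F(A)=D_N+O(e^{C\chi(A)}-1),
\]
where the constant $D_N$ depends only on the parity of $N$. Since $Z(\emptyset)=1$ for all $n$, both constants equal $1$.

\subsection{Proof of (\ref{path})}\label{paths}

Let $\ell_1$ be an even integer just below $c_0\sqrt n/4$. By (\ref{ZF}), each term with $\ell\le2\ell_1$ is $O(F(A)e^{C\chi(A)})$. Indeed the perturbed operator has norm $1+O(n^{-1/2})$, and $\HH_01=\log(1+e^y)$ belongs to $L^2(F\,dy)$.

For longer paths we use a counting bound. A tight alternating path from an inner vertex $k$ to an exit, with the rest valid, is the optimal way to repair the deletion of $k$. It is almost surely unique. So, in a state $A'$ with $m$ nonnegative potentials, the even paths with a nonnegative last potential have total weight at most $(n/m)Z(A')$. The same holds with the first potential, by reversal. An arbitrary even path, cut before its first nonnegative potential in odd position, gives at most two such paths. So all paths have weight at most $(1+n)^2Z(A')$, if $m\ge1$.

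Cut a long path at the first even $j\in[\ell_1,2\ell_1]$ with $u_{j+1}\ge0$. Since $\|\one_{y<0}\HH_0\|<1$, the weight of the first part decays geometrically in $j-\ell_1$. The second part contributes at most $2n/\ell_1=O(\sqrt n)$. If there is no such $j$, the first $2\ell_1$ vertices give a factor $e^{-c\sqrt n}$, and the rest at most $(1+n)^2$.

\section{Integer case}

\subsection{Proof of lemma \ref{cert}}\label{certificates}

We use Edmonds' theorem in the following form \cite{edmonds,schrijver}. If $\xi_k$ is the cheapest exit at $k$, the optimal cost is the maximum of $\sum y_k-\sum_Bz_B(|B|-1)/2$, over odd sets $B$, under
\[
z_B\ge0,\qquad y_k\le\xi_k,\qquad y_i+y_j-\sum_{B\ni i,j}z_B\le w_{ij}\quad(i\ne j).
\]
Some optimal solution is supported on a laminar family in which each set is an odd cycle of tight edges through its maximal proper members and its remaining vertices. Its maximal sets can be taken with $z_B>0$.

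Add at $k$ an exit of cost $h_k$. There are now two optimal solutions, which differ along an alternating path from $k$ to another exit. Take a dual as above. By complementary slackness, the path crosses once each maximal set that it meets. These sets, and the other vertices of the path, are the units of a chain $E$. Further edges of positive age inside a unit are its cycles of length one. The rest of the dual shows that the rest of the graph is valid for $A\cup E$. Conversely, a chain with the stated properties extends to an optimal dual.

To prove uniqueness, delete a vertex $i\in E$. Its unit can be matched internally by tight edges. The even number of units on one side are matched together, and those on the other side use their exit. Hence $y_i=h_i$ on $E$, where $h$ refers to the graph with the added exit. Every optimal dual has $y\ge h$ everywhere. So the units are the components of $\{w_{ij}<h_i+h_j\}$ which meet the path.

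The lengths of the edges in $E$, with that of the last exit, are in unimodular linear correspondence with the free potentials and the ages. Indeed, going back from the exit, the alternating sum along each cycle gives its age with coefficient one, and the potentials follow one by one. In particular, ties between ages have probability zero. Mecke's formula now gives the conditional law of the rest and (\ref{sum}). Each edge brings a factor $1/n$. The choices of labels, and the absence of other edges of positive age, are contained in $Z(A\cup E)/Z(A)$.

Part (b) is the same argument, with the path reduced to the exit at $v$.

\subsection{Proof of lemma \ref{tame}}\label{tameproof}

\emph{The conditioning.} The graph is valid if its inner edges shorter than $1$ form a perfect matching and no exit costs less than $1/2$. Hence $\PP(\text{valid})\ge e^{-C(T_0+1)n\log\log n}$.

\emph{Old blossoms are small.} Call a unit bad if it contains a blossom of age at least $2$ with more than $n/\omega$ vertices. We bound the weight of the chains with a bad unit, in any large state $A$.

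Fix the other units. Root the bad unit in its old blossom, and drop the constraints at its two ends, at the cost of a factor $n^2$. Its growth has survived for a unit of time with at least $n/2\omega$ nonnegative potentials. During that time, direct edges to $A$ kill at rate at least $|A|/6\omega$. The sum over the bad unit is therefore at most $n^Ce^{-|A|/6\omega}$ times the weight with a vertex of potential $-\omega$ in its place. If the unit ends the chain at the wall, this sum is a probability of killing and obeys the same bound.

Raise this vertex and its two neighbors to nonnegative potentials, at a cost $e^{O(\omega)}$ by (\ref{grad}). We obtain a chain again. Chains, including those ending at the wall, have total weight at most $ne^{O(\omega)}$, by (\ref{sum}) after raising $y_d$. Since $|A|\ge n^{1/4}$, the exploration meets a bad unit with probability $o(e^{-n^{1/5}})$.

\emph{An empty region.} Suppose it meets none. Group the inner vertices into classes: the maximal blossoms of age at least $2$, and the remaining single vertices. Edges between different classes, and edges to $A$, satisfy $w_{ij}\ge y_i+y_j-2$. Each class has at most $n/\omega$ vertices, and so has $\sum y_+\le n$.

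Suppose the inner vertices have $\sum y_+\ge T'n\log\log n$. By a random split of the classes, there is a union $V_1$ of classes which carries a third of this sum, and there is a set $V_2$ of $n/10$ vertices outside $V_1$ with nonnegative potentials. No $k\in V_1$ has an edge to $V_2$ shorter than $y_k-2$. Fix $V_1$, $V_2$ and the integer parts of the $(y_k)_+$. The unconditional probability of this event is at most $\exp(-\frac1{30}T'n\log\log n+n)$, and there are at most $(\omega+3)^n$ choices. For large $T'$ this outweighs the conditioning.

\section{Proof of lemma \ref{exp}}\label{expansion}

This is the usual expansion argument; compare \cite{motwani}. Keep the edges shorter than $d=\log^{3/2}n$. By Chernoff and union bounds, the following hold with the required probability, for a small constant $a>0$. All degrees are at least $d/2$. Every set $U$ of at most $3an$ vertices spans fewer than $d|U|/20$ edges. Any two disjoint sets of $an$ vertices are adjacent. In particular the graph is connected.

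Given a matching, put two missed vertices on opposite sides. Split each matched pair, and place the other vertices, at random. With positive probability every vertex keeps $d/5$ neighbors on the other side. A set of at most $an$ vertices on one side then has at least twice as many neighbors on the other. The alternating searches from the two missed vertices therefore double until they find a missed vertex or become adjacent. This gives an augmenting path with $O(\log n)$ edges, and its cost is $O(d\log n)$.

For an optimal dual of $L_0$, let $U_t=\{i:y_i\ge t\}$, with $t>d$. Its neighbors have $y\le d-t$. In the optimum they are covered by at least as many vertices of $U_{t-d}$. So $|U_{t-d}|\ge2\min(|U_t|,\lfloor an\rfloor)$. On the other hand $U_t$ spans no kept edge, so its size is less than $2\lfloor an\rfloor$. Hence $\max y=O(d\log n)$. The lower bound follows, since each vertex lies on a tight edge.

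\begin{thebibliography}{99}
\bibitem{edmonds} J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Nat. Bur. Standards 69B (1965) 125--130.
\bibitem{mp} M. M\'ezard and G. Parisi, On the solution of the random link matching problems, J. Physique 48 (1987) 1451--1459.
\bibitem{pr} G. Parisi and M. Rati\'eville, On the finite size corrections to some random matching problems, arXiv:cond-mat/0204595.
\bibitem{lmps} C. Lucibello, E. M. Malatesta, G. Parisi and G. Sicuro, The random fractional matching problem, arXiv:1802.02997.
\bibitem{pps} G. Parisi, G. Perrupato and G. Sicuro, Random-link matching problems on random regular graphs, arXiv:1910.03504.
\bibitem{lps} C. Lucibello, G. Parisi and G. Sicuro, One-loop diagrams in the random Euclidean matching problem, arXiv:1609.09310.
\bibitem{w08} J. W\"astlund, Random matching problems on the complete graph, Electron. Commun. Probab. 13 (2008) 258--265.
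\bibitem{w10} J. W\"astlund, The mean field traveling salesman and related problems, Acta Math. 204 (2010) 91--150.
\bibitem{fs} A. Frieze and G. Sorkin, The probabilistic relationship between the assignment and asymmetric traveling salesman problems, SIAM J. Comput. 36 (2007) 1435--1452.
\bibitem{mordant} G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123.
\bibitem{wilson} D. B. Wilson, Generating random spanning trees more quickly than the cover time, Proc. 28th STOC (1996) 296--303.
\bibitem{cgs} M. Cygan, H. N. Gabow and P. Sankowski, Algorithmic applications of Baur--Strassen's theorem: shortest cycles, diameter and matchings, arXiv:1204.1616.
\bibitem{schrijver} A. Schrijver, Combinatorial Optimization, Springer (2003), chapters 25 and 26.
\bibitem{motwani} R. Motwani, Average-case analysis of algorithms for matchings and related problems, J. ACM 41 (1994) 1329--1356.
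\end{thebibliography}

\end{document}
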